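\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\T{{\!\top}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Convergence Rate of Maximum Approximate Bernstein Likelihood Estimation in Proportional Hazard Model:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The main theorem of \cite{Guan} states that the maximum approximate Bernstein likelihood estimator in the proportional hazard model has squared error $O(n^{-1+\epsilon})$ almost surely, for every $\epsilon\in(0,1/2)$. This statement cannot be proved at full strength, because it is false: under its hypotheses no estimator attains that rate for all $\epsilon$. We give a short elementary proof of the corrected rate $m^{-\rho}+\sqrt m\,(\log n)^{3/2}/n$, where $m$ is the degree and $\rho$ is the order of approximation. For interval-censored data we add an identifiability condition, which cannot be omitted. At the degree $m\asymp n^{1/\rho}$ the original conclusion then follows for $\epsilon>1/(2\rho)$. For uncensored data with a positive baseline density and $\rho\ge1$, a suitable degree gives the best possible exponent.

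\noindent\textbf{Key Words and Phrases:} Bernstein Polynomial Model, Convergence Rate, Cox Model, Hellinger Distance, Interval Censoring, Sieve Likelihood.

\section{Introduction}
In the model of \cite{Cox}, the baseline distribution is usually harder to estimate than the regression coefficients. For current status data, \cite{Huang} showed that the maximum likelihood estimator converges at rate $n^{-1/2}$ for the coefficients and $n^{-1/3}$ for the baseline. Smooth sieves for interval-censored data were studied by \cite{ZHH}, who used splines, and by \cite{ZHS}, who used Bernstein polynomials. For complete data without covariates, rates for Bernstein and other beta mixtures were obtained by \cite{Ghosal}, \cite{KV} and \cite{Rousseau}.

\cite{Guan} modelled the baseline density by a Bernstein polynomial of degree $m$. Theorem 4 of that paper (we refer to the arXiv text) asserts an almost parametric rate for both the coefficients and the baseline whenever $m\ge Cn^{1/\rho}$. Its proof expands the likelihood separately for three sampling schemes, and applies the law of the iterated logarithm to one vector of mixing proportions at a time. The result is then used simultaneously for all vectors in a set whose dimension grows with $n$. This step cannot be repaired. Theorem \ref{thm:lower} below shows that, for small $\epsilon$, the asserted rate is unattainable by any estimator.

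We therefore prove a corrected statement, Theorem \ref{thm:upper}, for the same estimator and the same distances. One argument, based on a finite covering and Markov's inequality, treats all three schemes. It needs no expansion of the likelihood, no preliminary estimator, no chaining and no bound on the parameter space. It uses none of the lemmas of \cite{Guan}.

The tools have well-known sources. Bounding square roots of likelihood ratios over a finite family is classical \citep{BC,WS}. Our covering uses Bernstein's contour estimate for Chebyshev coefficients \citep[Chapter 8]{Trefethen}, which \cite{Zhang} applies to exponential family mixtures. The effective dimension $\sqrt{m\log n}$ that it yields also appears in the work of \cite{VKVK} on binomial mixtures. Related reductions of beta mixtures to fewer components occur in \cite{KV} and \cite{Rousseau}. The lower bound uses the method of \cite{Assouad}, with different scales placed on disjoint intervals as in \cite{AGK}.

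\section{Methodology}
\subsection{Proportional Hazards Model}
Let the covariate $\bm X$ have support $\mathcal X\subset\mathbb R^d$. Given $\bm X=\bm x$, the event time $T$ has density $f(t|\bm x)$ with support $[0,\tau]$, survival function $S(t|\bm x)$, and odds $O=S/(1-S)$. The model is
\begin{equation}\label{eq:ph}
S(t|\bm x)=S(t|\bm x_0)^{\exp\{\bm\gamma_0^\T(\bm x-\bm x_0)\}},\qquad \bm x,\bm x_0\in\mathcal X,
\end{equation}
where $\bm\gamma_0$ belongs to an arbitrary parameter set $\Gamma\subset\mathbb R^d$.

We observe independent copies $Z_1,\ldots,Z_n$ of $Z=(W,V)$. For uncensored data, $W=\bm X$ and $V=T$. For censored data there are inspection times $Y_1\le\cdots\le Y_k$, independent of $T$ given $\bm X$, which cut $(0,\infty)$ into $k+1$ intervals. Then $W=(\bm X,Y_1,\ldots,Y_k)$, and $V$ records which interval contains $T$. We write $g_0(Z)=g_0(V|W)$ for the conditional density of $V$. It is taken with respect to Lebesgue measure in the first case and counting measure in the second, and either measure is denoted by $dv$.

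\subsection{Approximate Bernstein Polynomial Model}
Time is scaled so that the interval of approximation is $[0,1]$. On this interval put
$$f_{\bm p}(t)=(m+1)\sum_{j=0}^m p_j\binom mj t^j(1-t)^{m-j},\qquad S_{\bm p}(t)=1-\int_0^tf_{\bm p}(s)\,ds .$$
Here $p_j\ge0$, with $\sum p_j=1$ for uncensored data and $0<\sum p_j\le1$ for censored data. For $\theta=(\bm\gamma,\bm x_0,\bm p)$ let
$$\eta_\theta(\bm x)=\exp\{\bm\gamma^\T(\bm x-\bm x_0)\},\qquad S_\theta(t|\bm x)=S_{\bm p}(t)^{\eta_\theta(\bm x)},$$
and let $g_\theta$ be the resulting conditional density of $V$. Thus $g_\theta=\eta_\theta S_{\bm p}^{\eta_\theta-1}f_{\bm p}$ for uncensored data. For censored data $g_\theta$ is a difference of two values of $S_\theta$, with $S_\theta(\infty|\bm x)=0$. Put
$$\ell(\theta)=\sum_{l=1}^n\log g_\theta(Z_l),\qquad \ell_0=\sum_{l=1}^n\log g_0(Z_l).$$
Following \cite{Guan}, a maximum approximate Bernstein likelihood estimator (MABLE) is a triple $\hat\theta=(\hat{\bm\gamma},\hat{\bm x}_0,\hat{\bm p})$ with two properties. The baseline $\hat{\bm x}_0$ is an observed covariate value minimizing $\hat{\bm\gamma}^\T\bm X_l$, and $(\hat{\bm\gamma},\hat{\bm p})$ maximizes $\ell$ for this baseline. Uniqueness is not required.

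Below, $c$ and $C$ are positive nonrandom constants that do not depend on $n$ or $m$ and may change from line to line.

\begin{lemma}\label{lem:bern}
(a) On $(0,1)$, $f_{\bm p}(t)/(1-t)^m$ is nondecreasing, $f_{\bm p}(t)/t^m$ is nonincreasing, and
$$\frac{f_{\bm p}(t)}{S_{\bm p}(t)}\le\frac{m+1}{1-t},\qquad \frac{f_{\bm p}(t)}{1-S_{\bm p}(t)}\le\frac{m+1}{t}.$$
(b) For $m\ge2$ and $0<\delta<1$, the functions $f_{\bm p}$ can be divided into at most $\exp\{C\sqrt m\log^{3/2}(m/\delta)\}$ classes, each of diameter at most $\delta$ in the supremum norm.
\end{lemma}

\section{Asymptotic Results}
\subsection{Some Assumptions and Conditions}
In our notation the assumptions of \cite{Guan} are as follows.
\begin{itemize}
\item[(A1)] $\mathcal X$ is compact, and $\E\{(\bm X-\bm x_0)(\bm X-\bm x_0)^\T\}$ is positive definite for all $\bm x_0\in\mathcal X$.
\item[(A2)] There is $\rho>0$ such that, for all large $m$ and all $\bm x_0\in\mathcal X$, some $\bm p_0=\bm p_0(m,\bm x_0)$ satisfies $S_{\bm p_0}(1)=S(1|\bm x_0)$ and
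$$|f_{\bm p_0}(t)-f(t|\bm x_0)|\le Cm^{-\rho/2}f(t|\bm x_0),\qquad 0\le t\le1 .$$
\end{itemize}
The three sampling schemes are these.
\begin{itemize}
\item[(C0)] The data are uncensored and $\tau=1$.
\item[(C1)] There is $k=1$ inspection time, lying in $[\tau_l,1]$, where $0<\tau_l<1<\tau$.
\item[(C2)] There are $k\ge2$ inspection times, lying in $[\tau_l,1]$, where $0<\tau_l<1<\tau$.
\end{itemize}
Under (C0) it is convenient to put $k=1$ and $Y_1\equiv1/2$. In all three cases, (\ref{eq:ph}) and the compactness of $\mathcal X$ give
\begin{equation}\label{eq:inner}
c\le S(Y_j|\bm x)\le 1-c\qquad\text{for all $j$ and all }\bm x\in\mathcal X .
\end{equation}
In particular, the moment conditions that \cite{Guan} includes in (C1) and (C2) hold automatically.

For censored data these hypotheses do not identify $\bm\gamma_0$; see Section \ref{sec:ident}. We add one assumption.
\begin{itemize}
\item[(A3)] The matrix $\sum_{j=1}^k\E\{\Var(\bm X|Y_j)\}$ is positive definite.
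\end{itemize}
If $\bm v^\T\bm X$ is almost surely constant, then it equals $\bm v^\T\bm x_0$ for $\bm x_0\in\mathcal X$. So (A1) makes $\Var(\bm X)$ positive definite. Hence (A3) is automatic under (C0), and also when some $Y_j$ is independent of $\bm X$.

\begin{rem}\label{rem:unif}
We read the constant in (A2) as uniform in $\bm x_0$, which costs almost nothing. Under (C0), the Appendix shows, without using uniformity, that only finitely many distinct densities $f(\cdot|\bm x)$ occur. Under (C1) or (C2), (A2) at one baseline implies uniform (A2) with any smaller $\rho$. To see this, write $\eta=\exp\{\bm\gamma_0^\T(\bm x-\bm x_0)\}$, take an integer $J\ge\sup_{\bm x}\eta$, and approximate $f(\cdot|\bm x)$ by
$$\eta f_{\bm p_0}S_{\bm p_0}^J\{1-(1-S_{\bm p_0})\}^{-(J+1-\eta)}.$$
The binomial series of the last factor has positive coefficients. Since $S_{\bm p_0}\ge S(1|\bm x_0)>0$, its first $O(\log m)$ terms have relative error $O(m^{-\rho/2})$, uniformly in $\bm x$. Sums and products preserve nonnegativity of Bernstein coefficients. After rescaling we obtain an admissible polynomial of degree $O(m\log m)$.
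\end{rem}

\subsection{Some Statistical Distances}
Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ be the squared Hellinger distance. With $R(t)=S_{\bm p}(t)/S(t|\bm x_0)-1$, the distances of \cite{Guan} are
\begin{align*}
D_0^2(\bm p;\bm x_0)&=\E\big[\{f_{\bm p}(T)/f(T|\bm x_0)-1\}^2\big]+\E\big\{|e^{\bm\gamma_0^\T(\bm X-\bm x_0)}-1|R^2(T)\big\},\\
D_1^2(\bm p;\bm x_0)&=\E\{R^2(Y_1)O(Y_1|\bm X)\},\\
D_2^2(\bm p;\bm x_0)&=\max\big[\E\{R^2(U_1)O(U_1|\bm X)S(U_1|\bm X)\},\ \E\{R^2(U_2)S(U_2|\bm X)\}\big].
\end{align*}
Here $U_1\le U_2$ are the two recorded inspection times, equal to $Y_1,Y_2$ when $k=2$. Estimates are held fixed in all such expectations.

Theorem 4 of \cite{Guan} claims that (A1), (A2), (C$i$) and $m\ge Cn^{1/\rho}$ imply, for every $\epsilon\in(0,1/2)$,
\begin{equation}\label{eq:claim}
\Vert\hat{\bm\gamma}-\bm\gamma_0\Vert^2+D_i^2(\hat{\bm p};\hat{\bm x}_0)=O(n^{-1+\epsilon})\quad\text{a.s.}
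\end{equation}
To state the correction, let $\mathcal X_*$ be the set on which $\bm\gamma_0^\T\bm x$ is minimal in $\mathcal X$, and write $f_*=f(\cdot|\bm x)$ for $\bm x\in\mathcal X_*$. The word \emph{eventually} means almost surely for all large $n$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). Let the degree $m$, which may depend on the data, satisfy
$$r_n:=m^{-\rho}+\frac{\sqrt m\,(\log n)^{3/2}}{n}\to0\quad\text{a.s.}$$
Then eventually the following hold.
\begin{itemize}
\item[(i)] Under (C0), (C1) or (C2), $\Vert\hat{\bm\gamma}-\bm\gamma_0\Vert^2\le Cr_n$.
\item[(ii)] Under (C$i$) with $i=1,2$, $D_i^2(\hat{\bm p};\hat{\bm x}_0)\le Cr_n$.
\item[(iii)] Under (C0), $h^2\{f_{\hat{\bm p}},f(\cdot|\hat{\bm x}_0)\}\le Cr_n$. If $f_*$ is bounded away from zero, then also $D_0^2(\hat{\bm p};\hat{\bm x}_0)\le Cr_n(1+mr_n)$.
\end{itemize}
\end{theorem}

Substituting particular degrees recovers part of the original claim.

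\begin{cor}\label{cor}
Assume (A1)--(A3) and (C$i$), with $f_*$ bounded away from zero if $i=0$. Then (\ref{eq:claim}) holds in each of the following cases:
\begin{itemize}
\item[(a)] $m\asymp n^{1/\rho}$ and $\epsilon>1/(2\rho)$, with $\rho\ge3/2$ if $i=0$;
\item[(b)] $m\asymp n^{2/(2\rho+1)}$ and $\epsilon>1/(2\rho+1)$, with $\rho\ge1$ if $i=0$.
\end{itemize}
\end{cor}

The next theorem disproves the unrestricted claim. It also shows that the threshold in (b) cannot be lowered for uncensored data.

\begin{theorem}\label{thm:lower}
Fix $\rho>0$ and $i\in\{0,1,2\}$. Put $s=2\rho+1$ if $i=0$ and $s=2\rho+3$ otherwise, and let $0<\epsilon<1/s$. For every sequence of estimators $\hat{\bm p}$, of any degrees, there is a distribution satisfying (A1)--(A3) and (C$i$), with $f_*$ bounded away from zero, under which
$$P\Big\{\limsup_{n\to\infty}n^{1-\epsilon}D_i^2(\hat{\bm p};\hat{\bm x}_0)=\infty\Big\}\ge\frac16 .$$
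\end{theorem}

To verify (A2) in Theorem \ref{thm:lower} and in the examples, and nowhere else, we use the direct approximation theorem of \cite{Lorentz}. Write $\rho=\nu+\alpha$, with $\nu\ge0$ an integer and $0<\alpha\le1$. \emph{If $f$ is positive on $[0,1]$ and $f^{(\nu)}$ is $\alpha$-H\"older, then there are polynomials of degree $m$ with nonnegative Bernstein coefficients within uniform distance $O(m^{-\rho/2})$ of $f$.} Rescaling them to have the same integral as $f$ gives (A2).

\section{Examples}
\subsection{Infinitely Smooth Densities}
Assume (A1), (A3), and (C1) or (C2). Suppose that $f(t|\bm x_0)=t^a\varphi(t)$ on $[0,1]$, where $a\ge0$ is an integer and $\varphi$ is positive and infinitely differentiable. This covers the Weibull density with shape 2 used in the simulations of \cite{Guan}. By Lorentz's theorem applied to $\varphi$, and Remark \ref{rem:unif}, (A2) holds for every $\rho$. So for each $\epsilon\in(0,1/2)$ the degree $m\asymp n^{\epsilon}$ gives (\ref{eq:claim}). In this sense the almost parametric rate is correct for such densities.

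\subsection{A Design That Does Not Identify the Coefficient}\label{sec:ident}
Let $X$ be uniform on $\{0,1\}$ and $\Gamma=\mathbb R$. Let the inspection times be an ordered uniform sample from $[1/4,1/2]$ if $X=0$, and from $[3/4,1]$ if $X=1$. Take a smooth nondecreasing function $w$ equal to 1 on $[0,1/2]$ and to 2 on $[3/4,\infty)$. The models
$$S(t|x)=e^{-t}\qquad\text{and}\qquad S(t|x)=\exp\{-2^{-x}t\,w(t)\}$$
have coefficients $0$ and $-\log2$. Both have smooth positive densities, so both satisfy (A1), (A2), and (C1) or (C2). In both, $S(Y_j|X)=e^{-Y_j}$, so the data have the same law. No estimator of the coefficient is consistent under both. Thus (A3) cannot be deleted from Theorem \ref{thm:upper}.

\section{Concluding Remarks}
The original rate omits the cost of estimating the mixing proportions, which is at most of order $\sqrt m/n$ up to logarithms. Three questions are not settled here.

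First, Theorem \ref{thm:lower} concerns the baseline. Under (A3), the bound claimed for $\hat{\bm\gamma}$ alone may hold for more values of $\epsilon$ and $m$ than we obtain. Second, for censored data we do not decide whether some degree gives (\ref{eq:claim}) when $1/(2\rho+3)\le\epsilon\le1/(2\rho+1)$. Third, we have not shown that the factor $1+mr_n$ or the positivity of $f_*$ is necessary for the bound on $D_0$. If $f_*(0)=0$, however, then $D_0$ is infinite whenever $\hat p_0>0$, so the Hellinger bound is the more natural statement in that case.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:bern}}
(a) Both monotonicity statements hold term by term. Hence $f_{\bm p}(s)\ge f_{\bm p}(t)\{(1-s)/(1-t)\}^m$ for $s\ge t$, and $f_{\bm p}(s)\ge f_{\bm p}(t)(s/t)^m$ for $s\le t$. Integrate these over $[t,1]$ and $[0,t]$ respectively.

(b) Write $f_{\bm p}\{\sin^2(w/2)\}=\sum_{|j|\le m}c_je^{\mathrm ijw}$. The $c_j$ are real, since this function is real and even. For complex $w$ with imaginary part $b$,
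$$|\sin(w/2)|^2+|\cos(w/2)|^2=\cosh b\le e^{b^2/2}.$$
By the binomial theorem the function has modulus at most $(m+1)e^{mb^2/2}$ there. Computing $c_j$ by integration along the line $b=-j/m$ gives
$$|c_j|\le(m+1)e^{-j^2/(2m)}.$$
Let $K$ be the least integer with $K^2\ge2m\log\{8m(m+1)/\delta\}$ and $K>0$. Then $\sum_{|j|>K}|c_j|\le\delta/4$. Cut $[-m-1,m+1]$ into intervals of length at most $\delta/(4K+2)$, and classify $f_{\bm p}$ by the intervals containing its $c_j$, $|j|\le K$. Each class has diameter at most $\delta$, and there are at most $(CmK/\delta)^{2K+1}$ classes. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
We first record what (A2) implies under (C0). For each $\bm x$, one sufficiently large $m$ shows that $f(t|\bm x)\asymp t^{a(\bm x)}(1-t)^{b(\bm x)}$ with nonnegative integer exponents. So $S(t|\bm x)\asymp(1-t)^{b(\bm x)+1}$, and (\ref{eq:ph}) forces
$$b(\bm x)+1=\{b(\bm x_0)+1\}\exp\{\bm\gamma_0^\T(\bm x-\bm x_0)\}.$$
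The right side is bounded, so $\bm\gamma_0^\T\bm x$ takes finitely many values on $\mathcal X$. In particular $\mathcal X_*$ is relatively open in $\mathcal X$. Therefore
\begin{equation}\label{eq:C0}
\sup_{t,\bm x}f(t|\bm x)<\infty\quad\text{and}\quad P(\bm X\in\mathcal X_*)>0\qquad\text{under (C0)}.
\end{equation}

The main step is a bound on
$$H^2(\theta)=\E\,h^2\{g_\theta(\cdot|W),g_0(\cdot|W)\}=2-2\E\sqrt{g_\theta(Z)/g_0(Z)} .$$

\begin{lemma}\label{lem:hell}
Under the assumptions of Theorem \ref{thm:upper}, eventually $H^2(\hat\theta)\le Cr_n$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:hell}}
Since $r_n\to0$, we need only consider $m_0\le m\le n^2$, where $m_0$ is a large constant.

\paragraph{Step 1: the maximum likelihood is not small.}
Let $\theta=(\bm\gamma_0,\bm x_0,\bm p_0(m,\bm x_0))$. By (A2), $f_{\bm p_0}$ and $S_{\bm p_0}$ have relative error $O(m^{-\rho/2})$ on $[0,1]$. The same is then true of $S_\theta$, of its density, and of integrals of that density. Thus $g_\theta=g_0\{1+O(m^{-\rho/2})\}$ uniformly, and
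$$\E\Big\{\frac{g_0(Z)}{g_\theta(Z)}\,\Big|\,W\Big\}=1+\int\frac{(g_0-g_\theta)^2}{g_\theta}\,dv\le1+Cm^{-\rho}.$$
Given $W_1,\ldots,W_n$, Markov's inequality shows that $\ell_0-\ell(\theta)>Cnm^{-\rho}+5\log n$ has probability at most $n^{-5}$. Sum over $\bm x_0\in\{\bm X_1,\ldots,\bm X_n\}$ and $m\le n^2$. By the Borel--Cantelli lemma and the definition of $\hat\theta$, eventually
\begin{equation}\label{eq:low}
\ell(\hat\theta)-\ell_0\ge-Cnm^{-\rho}-5\log n .
\end{equation}

\paragraph{Step 2: eventually $\Vert\hat{\bm\gamma}\Vert\le C_1\log n$.}
This step is needed only if $\Gamma$ is unbounded. Let $\Lambda_\theta=-\log S_\theta$. Put $M=1$ for censored data and $M=(m+1)/\{T(1-T)\}$ for uncensored data. For each $j$,
\begin{equation}\label{eq:one}
g_\theta(Z)\le\begin{cases}M\min\{1,\Lambda_\theta(Y_j|\bm X)\},&T\le Y_j,\\ M\min\{1,1/\Lambda_\theta(Y_j|\bm X)\},&T>Y_j.\end{cases}
\end{equation}
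For censored data this follows from $1-e^{-\Lambda}\le\Lambda$ and $e^{-\Lambda}\le1/\Lambda$. For uncensored data, adding the two bounds in Lemma \ref{lem:bern}(a) gives, at $t=T$,
$$\frac{f_{\bm p}}{-S_{\bm p}\log S_{\bm p}}\le\frac{f_{\bm p}}{S_{\bm p}(1-S_{\bm p})}\le M.$$
Hence $g_\theta(Z)\le M\Lambda e^{-\Lambda}\le M\min(1,\Lambda,1/\Lambda)$ with $\Lambda=\Lambda_\theta(T|\bm X)$. Monotonicity of $\Lambda_\theta$ in $t$ gives (\ref{eq:one}).

For two independent subjects, let $A$ be the event that $T\le Y_j\le Y_j'<T'$ for some $j$. By (\ref{eq:one}),
$$g_\theta(Z)g_\theta(Z')\le MM'e^{-\xi(\bm\gamma)},\qquad \xi(\bm\gamma)=1_A\max\{0,\bm\gamma^\T(\bm X'-\bm X)\}.$$
We claim that $\E\xi(\bm v)>0$ for every unit vector $\bm v$. By (A3) there are $j$, a rational $a$, and a set of values of $Y_j$ of positive probability, given which both $\bm v^\T\bm X<a$ and $\bm v^\T\bm X>a$ have positive probability. So with positive probability $Y_j\le Y_j'$ and $\bm v^\T\bm X<a<\bm v^\T\bm X'$. The claim follows from (\ref{eq:inner}).

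The function $\xi$ is positively homogeneous and has a nonrandom Lipschitz constant. The strong law therefore holds for it uniformly on the unit sphere. Grouping the subjects in pairs, we find that eventually, for all $\theta$,
$$\ell(\theta)\le\sum_{l=1}^n\log M_l-cn\Vert\bm\gamma\Vert\le Cn\log n-cn\Vert\bm\gamma\Vert .$$
Under (C0) the last inequality uses the integrability of $\log\{T(1-T)\}$, which follows from (\ref{eq:C0}). On the other hand, $\E\log g_0(Z)=\E\int g_0\log g_0\,dv>-\infty$, so (\ref{eq:low}) gives $\ell(\hat\theta)\ge-Cn$ eventually. This proves Step 2.

\paragraph{Step 3: distant parameters have small likelihood.}
Let $\delta=n^{-B}$, where $B$ is a constant to be chosen. Divide $\{\theta:\Vert\bm\gamma\Vert\le C_1\log n\}$ into $N$ cells, in each of which $\bm\gamma$, $\bm x_0$ and $f_{\bm p}$ vary by at most $\delta$. By Lemma \ref{lem:bern}(b) we can take $\log N\le C\sqrt m\,(\log n)^{3/2}$.

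Take $\theta,\theta'$ in one cell, and drop subscripts and arguments. Then $|S-S'|\le\delta$, $\eta\le n^C$ and $|\eta-\eta'|\le n^C\delta$, where exponents $C$ do not depend on $B$. At any $\bm x$ with $\eta,\eta'\ge1/2$,
$$|S^\eta-S'^{\eta'}|\le2\eta|\sqrt S-\sqrt{S'}|+|\eta-\eta'|\le n^C\sqrt\delta .$$
This bounds $|g_\theta-g_{\theta'}|$ by $2n^C\sqrt\delta$ for censored data. For uncensored data $g_\theta=\eta S^\eta\lambda$, where $\lambda=f/S\le L:=(m+1)/(1-t)$ by Lemma \ref{lem:bern}(a). Moreover
$$|\lambda-\lambda'|=\frac{|f-f'+\lambda(S'-S)|}{S'}\le\min\Big(L,\frac{2L\delta}{S'}\Big)\le2L\sqrt{\delta/S'} .$$
Since $S'^{\eta'}\le\sqrt{S'}$, we get $|g_\theta-g_{\theta'}|\le n^C\sqrt\delta/(1-t)$.

Put $\omega=n^{-2}$ for censored data and $\omega=n^{-2}/(1-t)$ for uncensored data. Fix $B$ so large that, within a cell, $|\eta-\eta'|\le1/4$ everywhere, and $|g_\theta-g_{\theta'}|\le\omega$ wherever $\eta,\eta'\ge1/2$. Choose one $\theta'$ in each cell and define
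$$u=(g_{\theta'}+\omega)\,1\{\eta_{\theta'}(\bm x)\ge3/4\}.$$
For every $\theta$ in the cell, $g_\theta\le u$ wherever $\eta_\theta(\bm x)\ge1$, and $u\le g_\theta+2\omega$ everywhere. Since $g_0$ is bounded, $\int\sqrt{\omega g_0}\,dv\le C/n$. Consequently
$$a_u:=\E\sqrt{u(Z)/g_0(Z)}\le1-\tfrac12H^2(\theta)+C/n .$$

By Markov's inequality, $\prod_l\sqrt{u(Z_l)/g_0(Z_l)}>n^4Na_u^n$ has probability at most $n^{-4}/N$. Summing over cells and $m\le n^2$, we see that eventually none of these events occurs. By Step 2, $\hat\theta$ lies in some cell, and $\eta_{\hat\theta}(\bm X_l)\ge1$ for all $l$ by the choice of $\hat{\bm x}_0$. Hence eventually
$$\ell(\hat\theta)-\ell_0\le2\log(n^4N)+2n\log a_u\le C\sqrt m\,(\log n)^{3/2}-nH^2(\hat\theta).$$
Comparison with (\ref{eq:low}) proves the lemma. \qed

\subsubsection*{Proof of parts (i) and (ii)}
Total variation distance is at most $h$. Applying this to the event $T>Y_j$, we obtain from Lemma \ref{lem:hell}
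$$\E\big[\{S_{\hat\theta}(Y_j|\bm X)-S(Y_j|\bm X)\}^2\big]\le Cr_n .$$
Let $\psi(s)=\log(-\log s)$, $\langle z\rangle=\min(1,|z|)$ and $\bm\Delta=\hat{\bm\gamma}-\bm\gamma_0$. On the scale $\psi$ the model is additive:
$$\psi\{S_{\hat\theta}(y|\bm x)\}-\psi\{S(y|\bm x)\}=\bm\Delta^\T(\bm x-\hat{\bm x}_0)+\zeta(y),$$
where $\zeta(y)=\psi\{S_{\hat{\bm p}}(y)\}-\psi\{S(y|\hat{\bm x}_0)\}$ may be infinite. For $s\in[0,1]$ and $s_0$ in a fixed compact subset of $(0,1)$, we have $\langle\psi(s)-\psi(s_0)\rangle\le C|s-s_0|$. So (\ref{eq:inner}) gives
\begin{equation}\label{eq:add}
\E\langle\bm\Delta^\T(\bm X-\hat{\bm x}_0)+\zeta(Y_j)\rangle^2\le Cr_n .
\end{equation}

Let $\bm X^{(j)}$ be a conditionally independent copy of $\bm X$ given $Y_j$. It also satisfies (\ref{eq:add}), and the inequality $\langle a-a'\rangle\le\langle a+\zeta\rangle+\langle a'+\zeta\rangle$ eliminates $\zeta$. Write $\bm\Delta=\Vert\bm\Delta\Vert\bm v$ with $\Vert\bm v\Vert=1$. Since $\mathcal X$ is bounded,
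$$Cr_n\ge\sum_j\E\langle\bm\Delta^\T(\bm X-\bm X^{(j)})\rangle^2\ge c\min(1,\Vert\bm\Delta\Vert^2)\sum_j\E\{\Var(\bm v^\T\bm X|Y_j)\}.$$
By (A3) and $r_n\to0$, this proves (i).

Now (i) and (\ref{eq:add}) give $\E\langle\zeta(Y_j)\rangle^2\le Cr_n$. As $\psi^{-1}$ is 1-Lipschitz with values in $[0,1]$, we have $|S_{\hat{\bm p}}(y)-S(y|\hat{\bm x}_0)|\le\langle\zeta(y)\rangle$. All other factors in $D_1$ and $D_2$ are bounded by (\ref{eq:inner}). Thus $D_i^2\le C\sum_j\E\langle\zeta(Y_j)\rangle^2\le Cr_n$, which is (ii).

\subsubsection*{Proof of part (iii)}
By (\ref{eq:C0}), eventually some $\bm X_l$ lies in $\mathcal X_*$. Since $\hat{\bm\gamma}^\T(\hat{\bm x}_0-\bm X_l)\le0$, we have $\bm\gamma_0^\T(\hat{\bm x}_0-\bm X_l)\le C\Vert\bm\Delta\Vert\to0$. As $\bm\gamma_0^\T\bm x$ takes finitely many values, eventually $\hat{\bm x}_0\in\mathcal X_*$.

By Lemma \ref{lem:hell} and (\ref{eq:C0}), some $\bm x\in\mathcal X_*$ satisfies $h^2\{g_{\hat\theta}(\cdot|\bm x),f_*\}\le Cr_n$. For this $\bm x$, put $\eta=\eta_{\hat\theta}(\bm x)=\exp\{\bm\Delta^\T(\bm x-\hat{\bm x}_0)\}$. The substitution $s=S_{\hat{\bm p}}(t)$ gives
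$$h^2\{g_{\hat\theta}(\cdot|\bm x),f_{\hat{\bm p}}\}=2-2\int_0^1\sqrt{\eta s^{\eta-1}}\,ds=\frac{2(\sqrt\eta-1)^2}{1+\eta}\le Cr_n .$$
By the triangle inequality, $h^2(f_{\hat{\bm p}},f_*)\le Cr_n$.

Let $Q=\max f_{\hat{\bm p}}$. Move from a maximum point towards the farther end of $[0,1]$. By Lemma \ref{lem:bern}(a), $f_{\hat{\bm p}}\ge Q\{1-1/(2m)\}^m\ge Q/2$ on an interval of length $1/(4m)$. Averaging $f_{\hat{\bm p}}\le2f_*+2(\sqrt{f_{\hat{\bm p}}}-\sqrt{f_*})^2$ over that interval gives $Q\le C(1+mr_n)$. Hence
$$\int_0^1(f_{\hat{\bm p}}-f_*)^2\le2(Q+\sup f_*)\,h^2(f_{\hat{\bm p}},f_*)\le Cr_n(1+mr_n).$$
If $f_*\ge c$, then $S(t|\hat{\bm x}_0)\ge c(1-t)$. Since $T$ has a bounded density,
$$D_0^2\le C\int_0^1(f_{\hat{\bm p}}-f_*)^2+C\int_0^1\Big\{\frac1{1-t}\int_t^1(f_{\hat{\bm p}}-f_*)\Big\}^2dt .$$
By Hardy's inequality the second integral is at most four times the first. This proves (iii). \qed

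\subsection{Proof of Theorem \ref{thm:lower}}
Let $X$ be uniform on $\{0,1\}$, and let $X$, $T$ and the vector of inspection times be independent. Then $\gamma_0=0$, (A1) and (A3) hold, and $D_i$ does not depend on the baseline. Take $\tau=1$ under (C0) and $\tau=2$ otherwise. Under (C1), let $Y_1$ be uniform on $[1/4,1]$. Under (C2), let $Y_1$ be uniform on $[1/4,1/2]$ and $Y_2=Y_1+1/2$.

Fix a nonzero smooth function $\phi$ supported in $(0,1)$, and a large integer $q_0$. For each $q\ge q_0$ choose $N_q=\lfloor2^q/q^2\rfloor$ intervals $I_{ql}=[t_{ql},t_{ql}+2^{-q})$. Since $\sum q^{-2}<\infty$, all these intervals can be taken disjoint and contained in $[1/4,1/2]$. For signs $\sigma=(\sigma_{ql})$, let $T$ have the distribution function
$$F_\sigma(t)=\frac t\tau+\sum_{q,l}\sigma_{ql}\phi_{ql}(t),\qquad \phi_{ql}(t)=2^{-q(\rho+1)}\phi\{2^q(t-t_{ql})\},$$
on $[0,\tau]$. For large $q_0$ its density satisfies $|f_\sigma-1/\tau|\le1/4$. The functions $\phi_{ql}^{(\nu+1)}$ have disjoint supports, supremum norms $O(2^{-q\alpha})$, and a common $\alpha$-H\"older constant. So $f_\sigma^{(\nu)}$ is $\alpha$-H\"older, and Lorentz's theorem gives (A2).

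Changing one sign $\sigma_{ql}$ moves the law of $Z$ by a squared Hellinger distance of at most $C2^{-qs}$. Under (C0), this is because the density changes by $O(2^{-q\rho})$ on $I_{ql}$ and nowhere else. Under (C1) and (C2), the conditional probabilities of the censoring intervals are at least $1/16$. They change only if $Y_1\in I_{ql}$, and then by $O(2^{-q(\rho+1)})$. Hence, at sample size $n_q=\lfloor2^{qs}/q\rfloor$, the two laws of the sample are at total variation distance at most $(Cn_q2^{-qs})^{1/2}$. This is at most $1/3$ for large $q$.

Now let the signs be independent and uniform. At sample size $n_q$, guess $\sigma_{ql}$ by choosing the sign whose candidate is nearer to the estimate in $L^2(I_{ql})$. We compare densities under (C0), and survival functions otherwise. By the total variation bound, each guess is wrong with probability at least $1/3$. So with probability at least $1/6$, at least $N_q/6$ of the guesses at level $q$ are wrong.

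A wrong guess forces a squared $L^2(I_{ql})$ error of at least $\int(\phi_{ql}')^2$ under (C0), and at least $\int\phi_{ql}^2$ otherwise. In either case this equals $c2^{-qs}$. Also, $D_i^2$ is at least a constant times the squared $L^2[1/4,1/2]$ error. Therefore, for each large $q$, with probability at least $1/6$,
$$n_q^{1-\epsilon}D_i^2\ge c\,n_q^{1-\epsilon}N_q2^{-qs}\ge c\,q^{-3}2^{q(1-s\epsilon)} .$$
The right side tends to infinity. By Fatou's lemma, the inequality holds for infinitely many $q$ with probability at least $1/6$ under the joint law of the signs and the data. By Fubini's theorem the same is true for at least one fixed $\sigma$. \qed

\end{document}
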